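# Directed Graph Feedback Is an α-Fold Slowdown for Every Loss Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with a fixed directed feedback graph when the losses come from an arbitrary known class $\mathcal F$. For graphs with self-loops and independence number $\alpha$, we prove that the minimax regret is at most
$$T^{o(1)}\big(\alpha\,\mathfrak R_{\lceil T/\alpha\rceil}(\mathcal F)+\sqrt{\alpha T}\big),$$
where $\mathfrak R_n$ is the sequential Rademacher complexity. Thus $T$ rounds of graph feedback are worth $T/\alpha$ rounds of full information. The number of arms does not appear, and the dependence on $\alpha$ is tight up to the factor $T^{o(1)}$. We deduce bounds for weakly observable graphs and a best-of-all-worlds guarantee that are also free of the number of arms. The result fails for time-varying graphs, so the proof has to connect different rounds. It does so with a random walk through arms that the learner might play in the future.

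## 1 Introduction

In the feedback graph model of Mannor and Shamir (2011), playing an arm reveals the losses of its out-neighbors. With $N$ arms, self-loops and unrestricted losses, the minimax regret is $\sqrt{\alpha T}$ up to logarithmic factors, where $\alpha$ is the independence number (Alon et al., 2015, 2017). These factors include a power of $\log N$, which is the complexity of the underlying full-information problem.

For many problems $\log N$ is the wrong measure of that complexity. If the arms are unit vectors and the losses are linear, full-information regret is $O(\sqrt T)$ in every dimension. In general it is bounded by the sequential Rademacher complexity of the loss class (Rakhlin et al., 2015). It is natural to ask whether the two theories combine, so that the graph contributes $\alpha$ and the losses contribute their own complexity.

The algorithm of Erez and Koren (2021) suggests that they combine when $\alpha$ is replaced by the clique covering number $\theta$. It treats the cliques as the arms of a bandit and solves a full-information problem inside each clique. The authors asked whether $\alpha$ can replace $\theta$, and they left directed graphs open. For unrestricted losses these questions have been answered (Ito et al., 2022; Rouyer et al., 2022; Dann et al., 2023). The answers place an entropy on individual arms and so bring back $\log N$. Our goal is to answer them for every loss class.

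### 1.1 Our contributions

**Theorem (main, informal).** *For every directed graph with self-loops and every class $\mathcal F$ of $[0,1]$-valued losses, the minimax regret is at most $T^{o(1)}(\alpha\,\mathfrak R_{\lceil T/\alpha\rceil}(\mathcal F)+\sqrt{\alpha T})$. The factor $T^{o(1)}$ depends only on $T$.*

For linear losses on the Euclidean ball this gives $\sqrt{\alpha}\,T^{1/2+o(1)}$ in every dimension. If the arms have metric entropy $\varepsilon^{-p}$ with $p>2$ in the metric induced by $\mathcal F$, it gives $\alpha^{1/p}T^{1-1/p+o(1)}$. Discretizing and running a finite-arm algorithm gives only the exponent $(p+1)/(p+2)$.

The bound cannot be improved in general. On $\alpha$ disjoint cliques of $2^d$ arms with binary losses, the regret is of order $\sqrt{\alpha dT}$ (Chen et al., 2024), which matches the first term when $d\ge\log\alpha$.

We also obtain the following.

- The theorem extends to graphs with missing self-loops, with the fractional domination number in its usual role.
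- If $\mathfrak R_n\le\sqrt{Dn}$, one algorithm has regret about $\sqrt{\alpha DT}$ against an adversary and about $\alpha D/\Delta+\sqrt{C\alpha D/\Delta}$ under $C$ corruptions.
- Fixed and time-varying graphs have different rates. There is a class with $\mathfrak R_n\le\sqrt n$ whose regret is $\Omega(T^{3/4})$ on a known sequence of graphs with $\alpha=\theta=2$.

Two limitations remain. The factor $T^{o(1)}$ is $\exp(O(\sqrt{\log T\log\log T}))$, so existing bounds are sharper for unrestricted losses on few arms. Also, our strategy comes from the minimax theorem, and we make no claim about its running time.

### 1.2 Overview of main ideas and techniques

We analyze Thompson sampling under an arbitrary prior. Chaining requires a coarse description of the best arm that changes rarely, together with low-variance estimates of loss differences between arms that share a description. Having similar losses is not enough for the second requirement. If no likely action observes both arms, their difference is estimated with noise of order one. We therefore work with a metric that measures how well differences can be estimated. This metric changes as the posterior changes.

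To obtain a stable description, we name an *old* posterior sample that is observed together with the best arm. The difficulty is that the arms observing the best arm may be new, having observed no old sample nearby. But the posterior is a martingale, so the observers of later rounds are already being played now. If new observers keep arriving, there are many of them, and estimates based on them have small variance.

We turn this dichotomy into a random walk. At each scale the walk either reaches an old sample, or spreads over enough future observers to pay for the next coarser scale. An inequality for reversible Markov chains then converts the walk into distance bounds with the right dependence on $\alpha$.

### 1.3 Additional related work

Finer bounds for unrestricted losses appear in Eldowa et al. (2023), Kocák and Carpentier (2023) and Ito et al. (2024). Lykouris et al. (2018) give black-box reductions from full information, aimed at small-loss bounds. Cesa-Bianchi et al. (2017) carry out chaining under one-sided feedback, where neighborhoods are nested.

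We use the information-theoretic analysis of Russo and Van Roy (2016) and its minimax form (Bubeck et al., 2015). Bubeck and Sellke (2020) treat graph feedback in this way, and Asadi et al. (2018) chain mutual information. Our cells adapt the version spaces of Littlestone (1988) and are related to the irreducible classes of Ghazi et al. (2021). Lemma 4 uses the entropy method for random walks (Benjamini et al., 2015) and is close in spirit to resistance clustering (Alev et al., 2018).

## 2 Preliminaries

Let $A$ be a finite set of arms and $\mathcal F\subseteq[0,1]^A$ a finite class. No bound depends on their sizes.

**Feedback model:** Arm $a$ *observes* $b$ if $(a,b)$ is an edge of $G$. We write $N(a)$ for the arms observed by $a$ and $N^{\rm in}(b)$ for the arms observing $b$. The independence number $\alpha$ ignores edge directions. In round $t$ the adversary chooses $\ell_t\in\mathcal F$ based on past actions. The learner plays $a_t$ and receives $O_t=(a_t,\ell_t|_{N(a_t)})$.

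**Regret:** The pseudo-regret is $\max_b\mathbb E\sum_t(\ell_t(a_t)-\ell_t(b))$. Its minimax value is $\mathcal V_T(G,\mathcal F)$.

**Complexity of the losses:** Let $\mathfrak R_n=\sup\mathbb E\max_b\sum_{t\le n}\sigma_t\ell_t(b)$. Here the $\sigma_t$ are independent uniform signs, and the supremum is over rules choosing $\ell_t\in\mathcal F$ from $\sigma_1,\dots,\sigma_{t-1}$.

Define $\dim_\varepsilon$ on subsets of $A$ recursively. The empty set has dimension $-1$ and other sets have dimension at least $0$. A set $S$ has dimension at least $d+1$ if, for some $\ell\in\mathcal F$ and $s$, both $S\cap\{\ell\ge s+\varepsilon\}$ and $S\cap\{\ell\le s-\varepsilon\}$ have dimension at least $d$. Repeating each node of a shattered tree equally often and applying Khintchine's inequality gives the standard bound
$$\varepsilon^2\min\{\dim_\varepsilon A,\,n\}\le4\mathfrak R_n^2/n.\tag{1}$$

Every nonempty $S$ has a *center* $g_S:\mathcal F\to\mathbb R$ such that $S\cap\{\ell>g_S(\ell)+\varepsilon\}$ and $S\cap\{\ell<g_S(\ell)-\varepsilon\}$ both have smaller dimension than $S$. Indeed, take $g_S(\ell)=u-\varepsilon$, where $u$ is the largest number with $\dim_\varepsilon(S\cap\{\ell\ge u\})=\dim_\varepsilon S$.

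**Coverage:** Fix $\rho\in[0,1/2]$ and a distribution $\pi$ on $A$. We call $\kappa\ge1$ a *coverage constant* if every distribution $p$, with $q=(1-\rho)p+\rho\pi$, satisfies
$$p\{b:q(N^{\rm in}(b))\le s\}\le\kappa s\qquad\text{for all }s>0.\tag{2}$$
With self-loops and $\rho=0$ we may take $\kappa=2\alpha$. To see this, let $B$ be the set in (2). The pairs in $B^2$ that are equal or adjacent have $p\otimes p$-mass at least $p(B)^2/\alpha$ (Motzkin and Straus, 1965) and at most $2s\,p(B)$.

**The Bayesian game:** The game is finite. By the minimax theorem it suffices to bound $\mathbb E\sum_t(\ell_t(a_t)-\ell_t(a^\star))$ under an arbitrary prior on a comparator $a^\star$ and an adversary's rule.

Let $\mathcal H_t$ be the history before $a_t$ is drawn, and let $\mathbb P_t,\mathbb E_t$ condition on it. Let $p_t$ be the posterior of $a^\star$. The learner draws $a_t\sim q_t=(1-\rho)p_t+\rho\pi$. We add a latent arm $a^\circ$, equal to $a^\star$ with probability $1-\rho$ and drawn from $\pi$ otherwise, so that $q_t$ is its posterior. A *ghost loss* $\ell'_t$ is an independent draw from the $\mathbb P_t$-law of $\ell_t$.

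**Additional notation:** We take $T$ larger than an absolute constant and set $L=\exp\sqrt{\ln T\ln\ln T}$. We write $X\lesssim Y$ for $X\le L^{O(1)}Y$, with absolute constants. Let
$$n=\lceil T/\kappa\rceil,\qquad D=1+4\mathfrak R_n^2/n,\qquad\varepsilon_i=L^{-i},\qquad m_i=D/\varepsilon_i^2.$$
We will bound the regret by $\rho T+L^{O(1)}\sqrt{\kappa TD}$, so we may assume $\kappa\le T$ and $D\le n$.

Let $J$ be the largest integer with $m_J\le n$. Then $(\log T)^{O(J)}\lesssim1$, $\varepsilon_J^2\ge1/T$ and $\varepsilon_JT\lesssim\sqrt{\kappa TD}$. By (1), $d_i:=\dim_{\varepsilon_i}A\le m_i-1$ for $i\le J$.

## 3 The Estimation Metric

The objects in this section are used only in the analysis. Lemmas 1–3 are proved in Appendix A.

### 3.1 Cells and anchors

Let $\gamma=T^{-10}$. For each *level* $i=0,\dots,J$ we maintain a partition of $A$ into *cells*, refining that of level $i-1$. Each cell $C$ has a name and a *base* containing it, and $g_C$ is the center of its base at scale $\varepsilon_i$. We say that $\ell$ *displaces* an arm $b$ from $C$ if $|\ell(b)-g_C(\ell)|>\varepsilon_i$.

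Initially every level has the single cell $A$, with base $A$. Level 0 never changes, and there we put $g\equiv0$.

At the start of round $t$, repeat the following while possible. Find a level-$i$ cell $C$ with $p_t(C)>0$, a loss $\ell\in\mathcal F$ and a sign such that
$$E=\{b\in C:\pm(\ell(b)-g_C(\ell))>\varepsilon_i\}\quad\text{satisfies}\quad p_t(E)\ge\gamma p_t(C).$$
Then *extract* $E$, making it a level-$i$ cell with base $E$. Finer cells inside $C$ are cut along $E$, and both parts keep their base. Cells inside $E$ receive new names, and the others keep theirs.

An extraction lowers the dimension of the base, so each arm is extracted at most $d_i$ times at level $i$. Hence the procedure stops, and then
$$p_t\{b\in C:\ell\text{ displaces }b\}\le2\gamma\,p_t(C)\qquad\text{for all cells }C\text{ and all }\ell\in\mathcal F.\tag{3}$$
While a cell keeps its name, it keeps its center and can only lose arms. Let $C_t^i$ be the level-$i$ cell of $a^\star$.

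**Lemma 1.** *(a) $\sum_tH(C^i_t\mid C^i_{t-1},\mathcal H_t)=O(m_i\log T)$.*

*(b) The rounds can be divided into random intervals, called $i$-epochs, whose expected number is $O(m_i\log T)$. Within an $i$-epoch the name of $C^i_t$ is constant and $p_t(C^i_t)$ varies by a factor of at most $e^3$.*

In each round, for each cell $C$ of positive mass, draw $T^5$ independent *anchors* from $p_t(\cdot\mid C)$ and mark them with the name of $C$. We include anchors drawn up to round $t$ in $\mathcal H_t$. This changes no posterior.

Let $\Omega$ be the finite set of complete outcomes, including $a^\star$, $a^\circ$, the losses, the actions and the anchors. We often regard an outcome $o\in\Omega$ as an *observer* that plays the arm $a^\circ(o)$. Under $\mathbb P_t$ this arm has law $q_t$.

An arm $b$ is *clean* in round $t$ if, at every level, the ghost loss displaces $b$ from its cell with $\mathbb P_t$-probability at most $\sqrt\gamma$. An observer $o$ *sees* $b$ in round $t$ if the following hold along the history of $o$:

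- $a^\circ(o)$ observes $b$;
- $b$ is clean in all rounds up to $t$;
- at every level, $a^\circ(o)$ observes an anchor drawn in round $t$ for the cell of $b$.

It sees an outcome $\omega$ in round $t$ if they share $\mathcal H_t$ and it sees $a^\star(\omega)$. Let $c_t(b)=\mathbb P_t(o\text{ sees }b)$ and $\bar c_t=\max\{c_t,T^{-2}\}$. Call round $t$ an *outlier at level $i$* if $|\ell_t(a^\star)-g_{C^i_t}(\ell_t)|>3\varepsilon_i$.

**Lemma 2.** *(a) $\mathbb P(c_t(a^\star)\le s)\le4\kappa s$ for $s\ge T^{-2}$. Hence $\mathbb E[1/\bar c_t(a^\star)]\lesssim\kappa$.*

*(b) The expected number of outliers at level $i$ is $\lesssim\sqrt{\kappa Tm_i}$.*

### 3.2 The metric

Fix $t$, $\mathcal H_t$ and a level-$j$ cell $x$, with ancestors $C_0\supseteq\dots\supseteq C_j=x$. For an observer $o$ consistent with $\mathcal H_t$, define a set $N_i(o)$ as follows. It contains the anchors bearing the name of $C_i$ that $a^\circ(o)$ observes, drawn in *any* round of the history of $o$. If there is at least one such anchor, it also contains the arms of $C_i$ that are clean in round $t$ and observed by $a^\circ(o)$.

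For an array $f=(f_0,\dots,f_j)$ of functions on $A$, let $\vartheta_f(o)\ge0$ be the smallest number such that
$$|f_0(v)|\le\vartheta_f(o)\quad\text{for }v\in N_0(o),$$
$$|f_{i'}(u)-f_i(v)|\le\varepsilon_i\vartheta_f(o)\quad\text{for }u\in N_{i'}(o),\ v\in N_i(o),\ i'\in\{i,i+1\}.\tag{4}$$
Define
$$\|f\|^2=\mathbb E_t[\vartheta_f(o)^2]+\|f\|_\infty^2/T,\qquad d^{\,j}_t(b,b')=\sup_{\|f\|\le1}|f_j(b)-f_j(b')|.$$
This is a pseudometric bounded by $2\sqrt T$. It depends on $\mathcal H_t$ and $x$.

The arrays of interest are biases of truncated losses. With $g_i=g_{C_i}(\ell)$, put
$$\ell^i(b)=\sum_{k=1}^i(g_k-g_{k-1})\mathbf 1\{|g_k-g_{k-1}|\le10\varepsilon_{k-1}\}+(\ell(b)-g_i)\mathbf 1\{|\ell(b)-g_i|\le3\varepsilon_i\}.$$

**Lemma 3.** *Let $W$ be a finite random variable that determines $x=C^j_t$ given $\mathcal H_t$. Suppose $a_t$ is independent of $(W,\ell_t)$ given $\mathcal H_t$. Let $f_i(b)=\mathbb E_t[\ell_t^i(b)-(\ell'_t)^i(b)\mid W]$. Then*
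$$\mathbb E\|f\|^2=O\big(I(W;O_t\mid\mathcal H_t)+1/T\big).$$

We will bound distances through the following inequality. It moves a supremum over functions inside an average over edges.

**Lemma 4.** *Let $\nu$ be a symmetric measure on $V\times V$, with $V$ finite. Let $\Phi$ be a family of functions on $V$ and put $d(u,v)=\sup_{f\in\Phi}|f(u)-f(v)|$. Suppose $\sum_v\nu(u,v)(f(u)-f(v))^2\le G(u)$ for all $u\in V$ and $f\in\Phi$. Then for every $R>0$,*
$$\nu\{d>R\}\le4(8\ln|V|+2)^2\,R^{-2}\sum_uG(u).$$

*Proof.* Restrict $\nu$ to the pairs with $d>R$. Let its mass be $\beta>0$ and put $r^2=4\sum_uG(u)/\beta$. Repeatedly delete any vertex whose degree is below $G(u)/r^2$. This removes mass at most $\beta/2$.

Let $X_0,X_1,\dots$ be the stationary random walk on what remains, with kernel $K$. From any state, one step changes any $f\in\Phi$ by at most $r$ in expected absolute value.

The nonnegative differences $I(X_0;X_s)-I(X_0;X_{s+1})$ sum to at most $\ln|V|$. So one of them, with $s\le2\ln|V|$, is at most $1/2$. By stationarity it equals $\mathbb E\,\mathrm{KL}(K^s(X_1,\cdot)\,\|\,K^{s+1}(X_0,\cdot))$. By Pinsker's inequality, for some remaining edge $(u,v)$ the laws $K^{s+1}(u,\cdot)$ and $K^s(v,\cdot)$ have a common part of mass at least $1/2$. Integrating the triangle inequality over this part gives $\frac12|f(u)-f(v)|\le(2s+1)r$ for all $f\in\Phi$. Hence $R<(8\ln|V|+2)r$. ∎

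## 4 Algorithm and Main Result

Our algorithm is a minimax strategy of the game. We bound its regret by showing that the sampling rule of Section 2 succeeds under every prior.

**Theorem 1.** *If $\kappa$ is a coverage constant for $(\rho,\pi)$, then*
$$\mathcal V_T(G,\mathcal F)\le\rho T+L^{O(1)}\big(\kappa\,\mathfrak R_{\lceil T/\kappa\rceil}+\sqrt{\kappa T}\big).$$
*In particular, every directed graph with self-loops satisfies*
$$\mathcal V_T(G,\mathcal F)\le e^{O(\sqrt{\ln T\ln\ln T})}\big(\alpha\,\mathfrak R_{\lceil T/\alpha\rceil}+\sqrt{\alpha T}\big).$$

Suppose $\mathcal F$ is closed under $\ell\mapsto1-\ell$. An adversary that reflects its losses at random forces regret $\mathfrak R_n$ in $n$ rounds, even with full information. For such classes the first term is therefore at most $\alpha$ times the full-information minimax regret over $\lceil T/\alpha\rceil$ rounds.

**Corollary 2.** *Suppose $\mathfrak R_k\le\sqrt{D_0k}$ for all $k\le T$, where $D_0\ge1$.*

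*(a) If some distribution $\pi$ has $\pi(N^{\rm in}(b))\ge1/\delta$ for every arm $b$ without a self-loop, then*
$$\mathcal V_T\lesssim\sqrt{\alpha D_0T}+(\delta D_0)^{1/3}T^{2/3}.$$

*(b) If all arms have self-loops, one algorithm has pseudo-regret $\lesssim\sqrt{\alpha D_0T}$ against every adversary, and also pseudo-regret*
$$\lesssim\frac{\alpha D_0}{\Delta}+\sqrt{\frac{C\alpha D_0}{\Delta}}$$
*in the corrupted stochastic regime. In that regime some $b^\star$ has $\mathbb E[\ell_t(b)-\ell_t(b^\star)]\ge\Delta-C_t$ for all $b\ne b^\star$, with $C_t\ge0$ and $\sum_tC_t=C$. The algorithm knows neither $\Delta$ nor $C$.*

**Proposition 3.** *For infinitely many $T$, there is a class with $\mathfrak R_k\le\sqrt k/2$ for all $k$, and a known sequence of graphs, each a disjoint union of two cliques, on which every learner has regret at least $T^{3/4}/16$.*

The last two statements are proved in Appendix B.

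## 5 Proof of Theorem 1

The main step shows that $a^\star$ can be tracked in the estimation metric by a short description that rarely changes.

**Theorem 4.** *Fix $j\le J$. There are a set $\mathcal Z$ of size $T^{O(1)}$, arms $\mathrm{hub}_t(x,z)$ determined by $\mathcal H_t$, a level-$j$ cell $x$ and $z\in\mathcal Z$, and random variables $Z_t\in\mathcal Z$ such that*
$$\mathbb E\,\#\{t:Z_t\ne Z_{t-1}\}\lesssim m_j,\qquad\sum_t\mathbb E\,d^{\,j}_t\big(a^\star,\mathrm{hub}_t(C^j_t,Z_t)\big)^2\lesssim\kappa T\varepsilon_j^2.\tag{5}$$
*The variables $Z_t$ may depend on the future.*

*Proof of Theorem 1.* We first remove the dependence on the future. Consider the task system with states $\mathcal Z$, where switching costs $\kappa T\varepsilon_j^2/m_j$ and state $z$ costs $d_t^{\,j}(a^\star,\mathrm{hub}_t(C_t^j,z))^2$ in round $t$. These costs are determined by $(a^\star,\mathcal H_t)$.

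For uniform switching costs, there is a randomized online algorithm whose expected cost is $O(\log|\mathcal Z|)$ times the sum of the offline optimum and one switching cost (Borodin et al., 1992). Running it, we may assume that (5) holds with $Z_t^j$ a function of $a^\star$, $\mathcal H_t$ and independent coins.

Put $h_j=\mathrm{hub}_t(C^j_t,Z^j_t)$ and $W_t=(C^j_t,Z^j_t,Z^{j-1}_t)$, omitting the last entry if $j=0$. Telescoping entropies, then using Lemma 1(a) and (5), gives
$$\sum_tI(W_t;O_t\mid\mathcal H_t)\le\sum_tH(W_t\mid W_{t-1},\mathcal H_t)\lesssim m_j.$$
So the arrays $f$ that Lemma 3 associates with $W_t$ satisfy $\sum_t\mathbb E\|f\|^2\lesssim m_j$.

For $j\ge1$, apply (4) with $u=v=a^\star$ and average over the observers that see $a^\star$. This gives
$$|f_j(a^\star)-f_{j-1}(a^\star)|\le2\varepsilon_{j-1}\|f\|/\sqrt{\bar c_t(a^\star)}.$$
When $c_t(a^\star)<T^{-2}$, the same bound follows from $\|f\|_\infty\le\sqrt T\|f\|$. Therefore
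$$|f_j(h_j)-f_{j-1}(h_{j-1})|\le\|f\|\Big(d^{\,j}_t(a^\star,h_j)+d^{\,j-1}_t(a^\star,h_{j-1})+\frac{2\varepsilon_{j-1}}{\sqrt{\bar c_t(a^\star)}}\Big).$$
By Cauchy–Schwarz, (5) and Lemma 2(a), the expected sum of the right side over $t$ is $\lesssim\sqrt{m_j\kappa T\varepsilon_j^2}=\sqrt{\kappa TD}$. The same argument bounds $|f_0(h_0)|$ when $j=0$.

Let $B_{t,j}=\mathbb E[\ell_t^j(h_j)-(\ell'_t)^j(h_j)]$. Then $B_{t,j}-B_{t,j-1}=\mathbb E[f_j(h_j)-f_{j-1}(h_{j-1})]$ and $B_{t,0}=\mathbb Ef_0(h_0)$. Summing over levels gives $\sum_t|B_{t,J}|\lesssim\sqrt{\kappa TD}$.

It remains to undo the truncation. By considering the first level at which there is an outlier, every arm $b$ satisfies
$$|\ell_t(a^\star)-\ell_t^J(b)|\le6\varepsilon_J+30\sum_{k=1}^J\varepsilon_{k-1}\mathbf 1\{\text{outlier at level }k\}.$$
By Lemma 2(b), the expected sum of this error over $t$ is $\lesssim\sqrt{\kappa TD}$. The same holds for the ghost loss, whose outliers have probability at most $2\gamma$ by (3). Finally, the regret in round $t$ is at most $\rho+\mathbb E[\ell'_t(a^\star)-\ell_t(a^\star)]$. Since $\sqrt{\kappa TD}\le\sqrt{\kappa T}+2\kappa\mathfrak R_n$, the theorem follows. ∎

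We now prove Theorem 4. The level $j$ is fixed, and we write $\varepsilon=\varepsilon_j$ and $d=d_t^{\,j}$. We enlarge the probability space by independent uniform variables, so that events can be split in any proportion. Observers remain elements of $\Omega$. A *window* is an aligned dyadic interval of rounds.

### 5.1 Assigning observers

Fix a window length $h$. In each round, every outcome will *hold* a pair $(o,\Lambda)$, consisting of an observer and a *class*, or hold nothing and have class $\infty$. The classes are the powers of two between $T^{-3}p_{\min}$ and $4T^2$, where $p_{\min}$ is the least positive posterior mass of any cell. For each observer $o$, each level-$j$ cell $x$ in round $t$ of its history, and each $\Lambda$, we maintain
$$\mathbb P\big(\text{hold }(o,\Lambda)\text{ in round }t,\ a^\star\in x\big)\le\Lambda\,\mathbb P(o).\tag{6}$$
The triple $(o,x,\Lambda)$ is *full* if equality holds.

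Process the rounds backward. An outcome keeps its pair from round $t+1$ if rounds $t$ and $t+1$ lie in the same window of length $h$ and the name of its level-$j$ cell is the same in both. Otherwise it drops its pair. Then go through the triples $(o,x,\Lambda)$ in increasing order of $\Lambda$. Move to $(o,\Lambda)$ as much as (6) permits of the outcomes that have $a^\star\in x$, have class larger than $\Lambda$, and are seen by $o$ in round $t$.

Later moves in the same round vacate only larger classes. We therefore have:

**(F)** If an outcome with $a^\star\in x$ has class $\Lambda$ in round $t$, and $o$ sees it in that round, then $(o,x,\Lambda')$ is full for every class $\Lambda'<\Lambda$.

A *segment* consists of a round in which an outcome is moved to a pair, together with the earlier rounds in which it keeps that pair. The observer sees the outcome in the last round of the segment.

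Call a round *exceptional* for an outcome if $c_t(a^\star)<T^{-2}$ or its class is below $T^{-2}p_t(C_t^j)$. By Lemma 2(a) and (6), the expected number of exceptional rounds is $O(\kappa/T)$. In every other round, (F) gives
$$T^{-2}p_t(C_t^j)\le\Lambda\le2T^2p_t(C_t^j).\tag{7}$$
Indeed, with a larger class, the observers of $a^\star$ would be held by outcomes of total conditional mass greater than $p_t(C_t^j)$.

### 5.2 Walking to an old anchor

A *label* $z$ is either an anchor of some level $i\le j$ or the symbol $\bot$. Put $f(z)=f_i(z)$ in the first case and $f(\bot)=0$.

**Lemma 5.** *Select a random collection of segments of expected size $M\ge m_j$, with at most one per window of length $h$ and with no exceptional rounds. One can keep a subcollection of expected size $\gtrsim M$ and label each kept segment by $\bot$ or by an anchor of one of its cells, drawn no later than its first round, so that the following holds.*

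*Fix $t,\mathcal H_t,x,\Lambda$. Let $\nu$ be the $\mathbb P_t$-measure of $(a^\star,z)$ on the event that $a^\star\in x$ and $t$ lies in a kept segment of class $\Lambda$. Then for every array $f$,*
$$\int(f_j(b)-f(z))^2\,d\nu(b,z)\lesssim\varepsilon^2\Lambda\|f\|^2.\tag{8}$$

*Proof.* An *edge* is a triple $e=(\omega,\tau,o)$ in which the observer $o$ sees the *target* $\omega\in\Omega$ in round $\tau$. The cells and names of $e$ are those of $a^\star(\omega)$ in round $\tau$. The last rounds of the selected segments define a measure $\mu_j$ on edges, of total mass $|\mu_j|=M$. The *weight* of a target $\omega$ in a window is the mass of its edges in that window divided by $\mathbb P(\omega)$. A measure on edges has *load* $\varphi$ if the edges of each observer $o$ have mass at most $\varphi\mathbb P(o)$.

For $i=j,j-1,\dots$ we construct a measure $\mu_i\le\mu_j$, a window length $h_i$, a number $w_i$, and a random walk on edges, which may die. They have the following properties.

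1. Every target has $\mu_i$-weight at most $w_i$ in every window of length $h_i$. Also $|\mu_i|\ge w_im_i/O(\log T)$ and $|\mu_i|\ge M/O(\log T)^{j-i}$.
2. The walk carries $\mu_j$ onto $\mu_i$. It preserves the level-$i$ name and the window of length $h_i$, and never moves backward in time. Consecutive edges share their observer or their target.
3. Suppose $\nu_j\le\mu_j$ has load $\Lambda$ and is supported on one window of length $h$ and one level-$j$ name. Then its image $\nu_i$ has load $\varphi_i=\Lambda\,(O(\log^3T)/L^2)^{j-i}$.

These hold at $i=j$ with $h_j=h$ and $w_j=1$. If $i=0$, stop and assign the label $\bot$.

Otherwise call an edge *old* if its observer observes an anchor that bears the edge's level-$(i-1)$ name and was drawn no later than the first round of the edge's window of length $h_i$. If old edges carry half of $\mu_i$, stop, keep the walks that end at old edges, and use such anchors as labels. If not, discard the old edges and make two moves.

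*First move: change the target.* Group the remaining edges by observer and level-$(i-1)$ name. Each group lies in one window of length $h_i$, because an edge in an earlier window would supply an anchor that makes the later edges old. For an edge $e$ with observer $o$, let $\Gamma(e)\mathbb P(o)$ be the mass of its group.

Split each group into an earlier and a later half of equal mass, splitting atoms if needed. From the earlier half, jump to a random edge of the later half, chosen proportionally to mass. Walks in the later half die. The resulting measure $\mu'$ has mass at least $|\mu_i|/4$, and the image $\nu'$ of $\nu_i$ satisfies
$$\nu'(e)\le\frac{2\varphi_i}{\Gamma(e)}\,\mu'(e).\tag{9}$$

Let $C$ be the level-$(i-1)$ cell of $e$ and $\tau$ its round. Discard $e$ unless $T^{-3}\le\Gamma(e)/p_\tau(C)\le T^5$. This loses negligible mass:

- Edges violating the lower bound have total mass at most $T^{-2}$, by summing over observers, cells and rounds.
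- By (6) and (7), the edges of $o$ in round $\tau$ and cell $C$ have mass at most $4T^2p_\tau(C)\mathbb P(o)$. So edges violating the upper bound form at most a $4T^{-2}$ fraction of each group.

*Second move: change the observer.* Put $w_{i-1}=|\mu'|/m_{i-1}$. Property 1 gives $w_{i-1}\ge w_iL^2/O(\log T)\ge w_i$.

For each target, partition time into the maximal windows in which its $\mu'$-weight is at most $w_{i-1}$. Each is a union of windows of length $h_i$. Unless it covers all rounds, its parent has weight above $w_{i-1}$. So the expected number of these windows is $O(m_{i-1}\log T)$.

Group the edges of each target by maximal window, by $(i-1)$-epoch and by $\lfloor\log_2\Gamma(e)\rfloor$. By Lemma 1(b) and the range of $\Gamma$, the expected number of groups is $O(m_{i-1}\log^2T)$. Hence a constant fraction of $\mu'$ lies in groups of weight at least $w_{i-1}/O(\log^2T)$. Among these, keep the groups whose windows have the length $h_{i-1}$ that carries the most mass. Jump again from earlier halves to later halves, and let $\mu_{i-1}$ be the result. Properties 1 and 2 hold.

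For property 3, recall that $\nu'$ lies in a single window of length $h_i$, where each target has weight at most $w_i$. Also $\Gamma$ varies by at most a factor of two within a group. So (9) gives
$$\nu_{i-1}(e)\le O(\log^2T)\,\frac{\varphi_iw_i}{w_{i-1}}\cdot\frac{\mu'(e)}{\Gamma(e)}.$$
All edges of $\nu_{i-1}$ have the same level-$(i-1)$ name. For a fixed observer $o$ and this name, $\sum_e\mu'(e)/\Gamma(e)\le\mathbb P(o)$ by the definition of $\Gamma$. Since $w_i/w_{i-1}\le O(\log T)/L^2$, property 3 follows.

*Conclusion.* Run the walk from each selected segment, and keep the segment if the walk receives a label. By property 1, the kept mass is $\gtrsim M$.

Fix $t,\mathcal H_t,x,\Lambda$. Let $\nu_j$ come from the selected segments of class $\Lambda$ that contain $t$, with this history and with $a^\star\in x$. It has load $\Lambda$ by (6). By property 2, all outcomes on the walk share $\mathcal H_t$.

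An edge at stage $i$ has the name of the level-$i$ ancestor $C_i$ of $x$. Its target arm therefore belonged to $C_i$ in round $t$ and was clean then, so it lies in $N_i(o)$ for the edge's observer $o$. The next target arm, or the final anchor, lies in $N_{i-1}(o)$. The second move does not change the arm.

Thus $f_j(b)-f(z)$ is a sum of at most $J+1$ differences. By (4), the difference at stage $i\ge1$ is at most $\varepsilon_{i-1}\vartheta_f(o)$, and the one at stage 0 is at most $\vartheta_f(o)$. By property 3, each has squared integral at most $L^2\varepsilon_i^2\varphi_i\|f\|^2\lesssim\varepsilon^2\Lambda\|f\|^2$. This proves (8). ∎

### 5.3 From labels to hubs

Inequality (8) controls one array at a time. The next lemma gives control of all arrays at once. Fix $t,\mathcal H_t,x$ and a class $\Lambda$ in the range (7), and put
$$S=\mathbb E_t\big[\mathbf 1\{a^\star\in x\}/\bar c_t(a^\star)\big].$$

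**Lemma 6.** *Let $\nu$ be the $\mathbb P_t$-measure of $(a^\star,z)$ on an event on which $a^\star\in x$ and round $t$ is non-exceptional with class $\Lambda$. If $\nu$ satisfies (8), there are arms $\mathrm{hub}(z)$ with*
$$\int d(b,\mathrm{hub}(z))^2\,d\nu\lesssim\varepsilon^2S.$$

*Proof.* We first construct a net $V$ with $|V|\lesssim S/\Lambda$ such that every $b$ in the support of $\nu$ has a point $v(b)\in V$ with $d(b,v(b))\lesssim\varepsilon/\sqrt{c_t(b)}$.

Let $k^*=\lceil2\ln T/\ln L\rceil$, $\Lambda_k=2^{k-k^*}\Lambda$ and $R_k=C_0\varepsilon L^{k/2}\ln T$, for a large constant $C_0$. Call $b\in x$ *$k$-eligible* if $c_t(b)\ge L^{-k}$ and outcomes with $a^\star=b$ have class at least $\Lambda_k$ with positive probability.

Start with $V_{-1}=\emptyset$. For $k=0,\dots,k^*$, form $V_k$ by adding to $V_{k-1}$ a maximal set of $k$-eligible arms that are at distance more than $R_k$ from each other and from $V_{k-1}$. Then $V=V_{k^*}$ has the required approximation property.

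To bound its size, take any $r$ of the arms added at step $k$. Call $o$ *linked* if $(o,\Lambda_{k-1})$ is held, with positive probability, by outcomes whose arm $a^\star$ is $(k-1)$-eligible. Such an arm lies in $N_j(o)$ and is within $R_{k-1}$ of a point of $V_{k-1}$.

For each $o$, list the chosen arms that it sees. If $o$ is linked, append that point of $V_{k-1}$. Join consecutive entries by an edge of weight $\mathbb P_t(o)$. Every edge has length more than $R_k$. Let $\beta$ be their total weight.

An unlinked observer that sees a chosen arm is full in class $\Lambda_{k-1}$, by (F). All outcomes holding it in that class have $c_t(a^\star)<L^{1-k}$. Such observers therefore have total probability at most
$$p_t\big(x\cap\{c_t<L^{1-k}\}\big)/\Lambda_{k-1}\le L^{1-k}S/\Lambda_{k-1}.$$
Each chosen arm is seen with probability at least $L^{-k}$, so
$$\beta\ge L^{-k}\big(r-LS/\Lambda_{k-1}\big).$$

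On the other hand, if $\|f\|\le1$, then $f_j$ changes by at most $\varepsilon\vartheta_f(o)+R_{k-1}$ along an edge contributed by $o$. Each observer contributes at most two edges at any vertex. So Lemma 4 applies with $G(u)=O(\varepsilon^2+R_{k-1}^2\deg u)$. Provided $r+|V_{k-1}|\le T^6$, it gives
$$\beta\le O(\ln^2T)\,\frac{\varepsilon^2(r+|V_{k-1}|)+R_{k-1}^2\beta}{R_k^2}.$$
Since $R_{k-1}^2/R_k^2=1/L$, a large enough $C_0$ yields $\beta\le\frac12L^{-k}(r+|V_{k-1}|)$.

The two bounds on $\beta$ give $r\le|V_{k-1}|+2LS/\Lambda_{k-1}$. By (7), $S/\Lambda\le T^4$, so by induction the right side stays below $T^5$. The proviso is therefore harmless, because a violation would already occur for a subset of permitted size. We conclude that $|V|\lesssim S/\Lambda$.

Now draw $z$ from its marginal under $\nu$, and draw $b,\hat b$ independently given $z$. Call the resulting measure $\hat\nu$. It induces a symmetric measure on the pairs $(v(b),v(\hat b))$. By (8) and the triangle inequality, Lemma 4 applies to this measure with
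$$G(u)\lesssim\varepsilon^2\Lambda+\int_{v(b)=u}\Big(\frac{\varepsilon^2}{c_t(b)}+\frac{\varepsilon^2}{c_t(\hat b)}\Big)d\hat\nu.$$
Hence $\sum_uG(u)\lesssim|V|\varepsilon^2\Lambda+\varepsilon^2S\lesssim\varepsilon^2S$.

Integrate the tail bound of Lemma 4 over $\varepsilon\le R\le2\sqrt T$, and use $|\nu|\le S$ for shorter distances. This gives $\int d(v(b),v(\hat b))^2d\hat\nu\lesssim\varepsilon^2S$. The same bound then holds for $d(b,\hat b)$. For each $z$, take the best value of $\hat b$ as $\mathrm{hub}(z)$. ∎

### 5.4 Concluding the proof

*Proof of Theorem 4.* We cover the rounds of each outcome by labeled segments, in stages. Let $U$ be the expected number of uncovered rounds, initially $T$. Let $K=C_1\log T$ for a large constant $C_1$.

Suppose $U\ge Km_j$, and put $B=U/(Km_j)\ge1$. For each outcome, partition time into the maximal windows containing at most $B$ uncovered rounds. Their expected number is $O(Km_j\log T)$. We discard two kinds of windows:

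- Those with fewer than $B/O(\log T)$ uncovered rounds. With a suitable constant, they account for at most $U/4$ uncovered rounds in expectation.
- Those not contained in a $j$-epoch. They account for at most $B\cdot O(m_j\log T)\le U/4$, by Lemma 1(b).

Among the rest, keep the windows of the length $h$ that accounts for the most uncovered rounds. Their expected number is at least $Km_j/O(\log T)$ and is $\lesssim m_j$.

Assign observers as in Section 5.1 with this $h$, and discard the windows containing an exceptional round. For large $C_1$, at least $m_j$ windows remain in expectation. Within each, the class is monotone in time and, by (7), takes $O(\log T)$ values. So the window consists of $O(\log T)$ segments. Select the one with the most uncovered rounds and apply Lemma 5.

The kept segments newly cover $\gtrsim m_jB\gtrsim U$ rounds in expectation. After $L^{O(1)}$ stages, we therefore have $U<Km_j$.

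In a final stage, assign observers with $h=1$. Make each uncovered non-exceptional round a segment. Label it by a level-$j$ anchor from that round which its observer observes. Then (8) holds directly, by (4) and (6).

For a covered round $t$, let $Z_t$ record the first stage that covers it, the label of the covering segment, and $\log_2\Lambda$ modulo $T$. By (7), this residue and $p_t(C_t^j)$ determine $\Lambda$. An anchor is specified by its level, round and index, so $Z_t$ takes $T^{O(1)}$ values. Give the uncovered rounds a dummy value and an arbitrary hub.

The sequence $Z_t$ changes only at endpoints of segments and next to uncovered rounds. This proves the first bound in (5).

Define the hubs by Lemma 6, separately for each stage, round, history, cell and class. There are $L^{O(1)}$ stages and $O(\log T)$ relevant classes per cell. By Lemma 2(a), covered rounds contribute
$$\lesssim\varepsilon^2\sum_t\mathbb E[1/\bar c_t(a^\star)]\lesssim\kappa T\varepsilon^2$$
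to the second sum in (5). Uncovered rounds contribute at most $4T\cdot O(\kappa/T)=O(\kappa T\varepsilon^2)$. ∎

## References

- Alev, Anari, Lau, Oveis Gharan (2018). Graph clustering using effective resistance. ITCS.
- Alon, Cesa-Bianchi, Dekel, Koren (2015). Online learning with feedback graphs: Beyond bandits. COLT.
- Alon, Cesa-Bianchi, Gentile, Mannor, Mansour, Shamir (2017). Nonstochastic multi-armed bandits with graph-structured feedback. SIAM J. Comput.
- Asadi, Abbe, Verdú (2018). Chaining mutual information and tightening generalization bounds. NeurIPS.
- Benjamini, Duminil-Copin, Kozma, Yadin (2015). Disorder, entropy and harmonic functions. Ann. Probab.
- Borodin, Linial, Saks (1992). An optimal on-line algorithm for metrical task system. J. ACM.
- Bubeck, Dekel, Koren, Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT.
- Bubeck, Sellke (2020). First-order Bayesian regret analysis of Thompson sampling. ALT.
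- Cesa-Bianchi, Gaillard, Gentile, Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT.
- Chen, He, Zhang (2024). On interpolating experts and multi-armed bandits. ICML.
- Dann, Wei, Zimmert (2023). A blackbox approach to best of both worlds in bandits and beyond. arXiv:2302.09739.
- Eldowa, Esposito, Cesari, Cesa-Bianchi (2023). On the minimax regret for online learning with feedback graphs. NeurIPS.
- Erez, Koren (2021). Best-of-all-worlds bounds for online learning with feedback graphs. arXiv:2107.09572.
- Ghazi, Golowich, Kumar, Manurangsi (2021). Sample-efficient proper PAC learning with approximate differential privacy. STOC.
- Ito, Tsuchiya, Honda (2022). Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. NeurIPS.
- Ito, Tsuchiya, Honda (2024). Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. COLT.
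- Jin, Liu, Rouyer, Chang, Wei, Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS.
- Kocák, Carpentier (2023). Online learning with feedback graphs: The true shape of regret. ICML.
- Lenglart (1977). Relation de domination entre deux processus. Ann. Inst. H. Poincaré B.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. Machine Learning.
- Lykouris, Sridharan, Tardos (2018). Small-loss bounds for online learning with partial information. COLT.
- Mannor, Shamir (2011). From bandits to experts: On the value of side-observations. NeurIPS.
- Motzkin, Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math.
- Rakhlin, Sridharan, Tewari (2015). Online learning via sequential complexities. JMLR.
- Rouyer, van der Hoeven, Cesa-Bianchi, Seldin (2022). A near-optimal best-of-both-worlds algorithm for online learning with feedback graphs. NeurIPS.
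- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. JMLR.

## Appendix A. The Estimation Metric: Technical Proofs

*Proof of Lemma 1.* (a) The cell $C^i_t$ is determined by $C^i_{t-1}$ and the indicators $\mathbf 1\{a^\star\in E\}$ for the extractions in round $t$ at levels up to $i$. Extracting $E$ from $C$ adds conditional entropy at most $p_t(E)\ln(e/\gamma)$, since $p_t(E)\ge\gamma p_t(C)$. The expected sum of $p_t(E)$ over all these extractions is the expected number of times $a^\star$ is extracted. This is at most $\sum_{k\le i}d_k\le2m_i$.

(b) Drop the superscript and write $-\ln p_t(C_t)=X_t-Y_t$, where
$$X_t=\sum_{s\le t}\ln\frac{p_s(C_{s-1})}{p_s(C_s)},\qquad Y_t=\sum_{s\le t}\ln\frac{p_s(C_{s-1})}{p_{s-1}(C_{s-1})},$$
with $C_0=A$ and $p_0=p_1$. The process $X$ is nondecreasing, $Y_T\le X_T$, and $\mathbb EX_T=O(m_i\log T)$ by (a).

By Bayes' rule, $e^{-Y_t}$ is a supermartingale for the filtration generated by $(\mathcal H_t,C_t)$. So an increment $y$ of $Y$ between two stopping times satisfies
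$$\mathbb Ey\ge\mathbb E[y+e^{-y}-1]\ge\mathbb P(|y|\ge1)/e.$$
Mark each round in which $Y$ has moved by at least 1 since its previous mark. The expected number of marks is at most $e\,\mathbb EX_T$. Mark $X$ in the same way, and also mark the at most $2m_i$ changes of name. The intervals between marks are the epochs. ∎

*Proof of Lemma 2.* (a) By (3) and Markov's inequality, $a^\star$ fails to be clean in some round with probability at most $2T^2\sqrt\gamma\le T^{-2}$.

Suppose an arm observes a fraction $y$ of a cell's mass. The probability that it observes a posterior draw from the cell but none of the round's anchors is $y(1-y)^{T^5}\le T^{-5}$. So, on the event that $a^\star$ is always clean, $q_t(N^{\rm in}(a^\star))-c_t(a^\star)$ has expectation at most $T^{-4}$. By (2) and Markov's inequality,
$$\mathbb P(c_t(a^\star)\le s)\le2\kappa s+T^{-4}/s+T^{-2}\le4\kappa s.$$
Integrating gives the second claim.

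(b) After round $t$, choose for each level-$i$ cell $C$ a loss $\tilde\ell_C\in\mathcal F$ that agrees with $O_t$. If possible, choose it to displace none of the anchors drawn for $C$ in that round.

By (3), $\ell_t$ displaces an anchor of $C=C_t^i$ from that round with probability at most $2\gamma T^5$. Suppose it displaces none, the round is an outlier, and $a_t$ sees $a^\star$. Then $a_t$ observes an anchor $r$ with $|\ell_t(a^\star)-\ell_t(r)|>2\varepsilon_i$. So $\tilde\ell_C$ displaces $a^\star$.

The arm $a^\star$ is extracted at level $i$ at most $d_i$ times. If it is not extracted at level $i$ in round $t+1$, its cell has the same center as before. The loss $\tilde\ell_C$ is determined by that cell and $\mathcal H_{t+1}$. So (3) bounds the probability that $a^\star$ is displaced but not extracted by $2\gamma$.

Given $(\mathcal H_t,a^\star,\ell_t)$, the action $a_t$ sees $a^\star$ with probability $c_t(a^\star)$. Hence
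$$\sum_t\mathbb E[\bar c_t(a^\star)\mathbf 1\{\text{outlier}\}]\le d_i+O(1).$$
Cauchy–Schwarz and (a) finish the proof. ∎

*Proof of Lemma 3.* Let $P$ and $Q$ be the laws of $\ell_t$ given $(\mathcal H_t,W)$ and given $\mathcal H_t$. For an observer $o$, define three quantities:

- $\tau(o)$ is the total variation distance between the laws of $\ell|_{N(a^\circ(o))}$ under $P$ and $Q$.
- $\zeta(o)$ is the $(P+Q)$-measure of the event that $\ell$ displaces from $C_i$ some anchor bearing its name in the history of $o$, for some $i\le j$.
- $\eta=Q(|g_k-g_{k-1}|>2\varepsilon_{k-1}\text{ for some }k\le j)$.

We claim that $\vartheta_f(o)=O(\tau(o)+\zeta(o)+\eta+\sqrt\gamma)$. Since $\ell^0=\ell$, we have $|f_0(v)|\le\tau(o)$ on $N_0(o)$.

Take $u,v$ as in (4), and anchors $r'\in N_{i'}(o)$ and $r\in N_i(o)$. Let $E$ be the event that
$$|\ell(u)-\ell(r')|\le2\varepsilon_{i'},\qquad|\ell(v)-\ell(r)|\le2\varepsilon_i,\qquad|\ell(u)-\ell(v)|\le4\varepsilon_i.$$
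This event depends only on losses observed by $a^\circ(o)$. Each of $u,v$ is clean or an anchor, so $Q(E^c)\le\zeta(o)+\eta+2\sqrt\gamma$. Also $P(E^c)\le Q(E^c)+\tau(o)$.

If $E$ holds and neither anchor is displaced, then $|\ell(u)-g_{i'}|\le3\varepsilon_{i'}$, $|\ell(v)-g_i|\le3\varepsilon_i$ and $|g_{i'}-g_i|\le10\varepsilon_i$. In that case $\ell^{i'}(u)-\ell^i(v)=\ell(u)-\ell(v)$. In all cases $|\ell^{i'}(u)-\ell^i(v)|\le16\varepsilon_i$.

So we may replace this difference by $(\ell(u)-\ell(v))\mathbf 1_E$, changing its expectations under $P$ and $Q$ by $O(\varepsilon_i(\tau(o)+\zeta(o)+\eta+\sqrt\gamma))$. The replacement is observed and bounded by $4\varepsilon_i$, so its two expectations differ by at most $8\varepsilon_i\tau(o)$. This proves the claim.

By Pinsker's inequality and the independence of $a_t$, we have $\mathbb E\tau(o)^2\le I(W;O_t\mid\mathcal H_t)/2$.

An anchor is displaced by a fixed loss with probability at most $2\gamma$. Anchors do not influence the losses or the cells, and at most $T^7$ of them are relevant. Hence $\mathbb E\zeta(o)=O(T^{-3})$.

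The event defining $\eta$ forces the ghost loss to displace $a^\star$ at some level, so $\mathbb E\eta\le2\gamma T$. Finally, $\zeta$, $\eta$ and $\|f\|_\infty$ are all $O(1)$. ∎

## Appendix B. Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* (a) Apply the Motzkin–Straus argument to the arms with self-loops. Every other arm has $q(N^{\rm in}(b))\ge\rho/\delta$. So $\kappa=4\alpha+\delta/\rho$ is a coverage constant. Take $\rho=(\delta D_0/T)^{1/3}$. If this exceeds $1/2$, the bound is trivial.

(b) We use Theorems 6 and 11 of Dann et al. (2023). Suppose that, after deleting any one arm, there is an algorithm with the following property. When its feedback arrives with known adaptive probabilities $y_t$, its regret against any fixed arm up to any stopping time is at most $\mathbb E\sqrt{c_1\sum_t1/y_t}$. Then their reduction has regret $O(\sqrt{c_1T})$ against an adversary, and
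$$O\Big(\frac{c_1\log T}{\Delta}+\sqrt{\frac{c_1C\log T}{\Delta}}\Big)$$
in the corrupted regime. We verify the hypothesis by the dyadic grouping of Jin et al. (2023).

The proof of Theorem 1 uses $\mathcal F$ only through the dimensions in (1). Deleting an arm and adjoining the zero loss increase neither these dimensions nor $\alpha$. So for some $B\lesssim\alpha D_0$ and each horizon $k\le T$, there is a strategy with regret at most $\sqrt{Bk}$.

Run these strategies for horizons $1,2,4,\dots$. The adversary can emulate stopping by playing the zero loss. So the regret after an adaptively chosen number $N$ of rounds is at most
$$\sum_i\mathbb P(N\ge2^i)\sqrt{B2^i}\le4\,\mathbb E\sqrt{BN}.$$

Keep one copy of this algorithm for each power of two $y\in[1/(2T),1]$. Use it in the $T_y$ rounds with $y_t\in[y,2y)$. Discard feedback at random so that it is updated with probability exactly $y$, and let $N_y$ count its updates.

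Its expected regret is $1/y$ times its expected regret on the updated rounds. Lenglart's (1977) inequality gives $\mathbb E\sqrt{N_y}\le3\,\mathbb E\sqrt{yT_y}$. So its regret is at most $12\,\mathbb E\sqrt{BT_y/y}$.

The remaining rounds have $y_t\le1/T$, so their number is at most $\sqrt{\sum_t1/y_t}$. By Cauchy–Schwarz, the hypothesis holds with $c_1=O(B\log T)$. ∎

*Proof of Proposition 3.* Let $M\ge5$, $r=\lfloor M^2/20\rfloor$, $T=M^2r$ and $A=\{\pm1\}^{M^2}$. The class consists of the functions
$$b\mapsto\frac{u+\mathbf 1\{b_i\ne s\}}{M},\qquad1\le u<M,\quad i\le M^2,\quad s=\pm1.$$
The constant part contributes nothing to $\mathfrak R_k$. Maximizing over each coordinate separately and applying Cauchy–Schwarz gives $\mathfrak R_k\le\sqrt{M^2k}/(2M)=\sqrt k/2$.

Divide time into $M^2$ phases of length $r$. In phase $i$, the graph consists of the cliques $\{b_i=1\}$ and $\{b_i=-1\}$. The adversary uses coordinate $i$ and a hidden uniform sign $s_i$. In each round it draws $u$ independently, with probability $(2/M)\sin^2(\pi u/M)$.

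Whatever the learner plays, the two possible signs give observations distributed as $u$ and $u+1$, in some order. These laws have Hellinger affinity $\cos(\pi/M)$. So throughout a phase, the two laws of the history have affinity at least $\cos^r(\pi/M)\ge3/4$, and total variation distance at most $2/3$.

The learner therefore plays the wrong clique with probability at least $1/6$ in every round. Its regret against the arm $(s_1,\dots,s_{M^2})$ is at least $T/(6M)\ge T^{3/4}/16$. ∎
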